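# Conservation Laws for Arbitrary Denoisers

Claude

*Autonomous unpublished manuscript*

## Abstract

The conservation law of Aharoni and Pfister writes the data–model cross-entropy (CE) as the area under a generalized extrinsic information transfer (GEXIT) curve. It requires a smooth degraded noise path, infinitesimal steps, and model marginals that come from one joint distribution. We show that the area of *every* extrinsic denoiser equals the CE of the nearest joint distribution plus a nonnegative incompatibility constant. This holds exactly when the channels are ordered by the less-noisy relation, which is strictly weaker than degradation, and the channel kernels need not be smooth. For degraded paths we also prove a finite-step law. With $q$ letters, $n$ coordinates and $m$ steps, its remainder is $O((C+1)q^2\log(nq)/m)$, where $C=\sum_i I(X_i;X_{-i})$. This is optimal up to an absolute constant when $n\ge q^4$ and $m\ge q^2\log n$. For symmetric channels, the dependence on $q$ is only polylogarithmic.

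## 1 Introduction

An autoregressive model defines a distribution whatever conditionals it learns, so its loss is always a code length. A diffusion model learns marginal posteriors at many noise levels, and these need not fit together. Aharoni and Pfister [1] showed that when they are the marginals of one joint law $Q$, their GEXIT area equals $\mathrm{CE}(P,Q)$. For trained networks, they use the area as a surrogate.

Variational bounds cover incompatible denoisers, but rely on a Markov noising process with suitable regularity [3, 11]. Finite-step rates in terms of the dependence in the data are known for particular processes, including masked, uniform and Gaussian noise [4–6, 13–15]. This leaves the following question.

> **On which noise paths is the GEXIT area of every denoiser a code length, and how much of the conservation law survives with finitely many steps?**

We begin with the Gibbs variational principle. For a function $A$ on a finite set,
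$$
-\log\sum_x e^{-A(x)}=\min_P\big\{\mathbb E_P A(X)-H(P)\big\}.
$$
Thus the area is a code length precisely when it never underestimates the entropy of any source. GEXIT locality reduces this condition to a single channel use, and no noising process is needed to check it.

Our contributions are the following.

- **A sharp conservation law.** Theorem 3.2 removes compatibility and kernel smoothness from the law of [1]. It replaces degradation by the less-noisy order and shows that this order is necessary.
- **A universal finite-step remainder.** Theorem 4.2 gives an $O(1/m)$ remainder for every continuous degraded path, on a grid that is independent of the data.
- **Optimality.** Theorem 4.3 matches this bound in $q$, $n$ and $m$. Proposition 4.4 shows that the known dual-total-correlation bounds fail for general paths.

## 2 Background: GEXIT and Channel Orders

### 2.1 Notation

Let $X\sim P$ take values in $\mathcal X^n$, with $2\le q=|\mathcal X|<\infty$. The probability simplex on $\mathcal X$ is $\mathcal P$. Logarithms are natural, $D$ is relative entropy, and $0\cdot\infty=0$.

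**Definition 2.1 (Channel path).** A *path* is a measurable family $\{W_t\}_{t\in[0,1]}$ of channels from $\mathcal X$ to a standard Borel space, such that the output of $W_0$ determines the input and the output of $W_1$ is independent of it. The path is

- *degraded* if $W_t$ is a post-processing of $W_s$ whenever $s<t$;
- *less noisy* [7] if $D(pW_t\|rW_t)$ is nonincreasing in $t$ for all $p,r\in\mathcal P$;
- *symmetric* if, for each $t$, every permutation of the inputs has the same effect as some relabeling of the outputs.

By data processing, degraded paths are less noisy.

Let $Y(t)$ be the result of applying $W_t$ independently to each coordinate, and write $p_{i,t}=P_{X_i|Y_{-i}(t)}$. A *denoiser* $\mathbf r$ is any jointly measurable family $r_{i,t}=r_{i,t}(Y_{-i}(t))\in\mathcal P$. It is *compatible* with $Q$ if $r_{i,t}=Q_{X_i|Y_{-i}(t)}$ holds $Q$-almost surely, for all $i$ and almost every $t$. Networks that also read $Y_i$ are treated in Section 5.

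### 2.2 GEXIT Increments

For $r\in\mathcal P$, let $r(\cdot|y)$ be the posterior of the prior $r$ under $W_t$. When $r_a>0$, define
$$
\mathrm{CE}_t(a,r)=\mathbb E_{Y\sim W_t(\cdot|a)}[-\log r(a|Y)]=-\log r_a-D\big(W_t(\cdot|a)\,\|\,rW_t\big).
$$
Then $H_t(p)=\sum_a p_a\mathrm{CE}_t(a,p)$ is the conditional entropy of one input letter with law $p$. Let $U(t)$ be its value at the uniform law. For $I=[s,t]$, put
$$
\ell_I=\mathrm{CE}_t-\mathrm{CE}_s,\qquad \phi_I=H_t-H_s,\qquad D_I(p\|r)=D(pW_s\|rW_s)-D(pW_t\|rW_t).
$$
Set $\ell_I(a,r)=\infty$ if $r_a=0$, and $D_I(p\|r)=\infty$ if $p\not\ll r$. The chain rule for relative entropy gives
$$
\sum_a p_a\ell_I(a,r)=\phi_I(p)+D_I(p\|r).\tag{1}
$$

GEXIT locality [2] also has an increment form. Raise the noise from $s$ to $t$ one coordinate at a time. In the decomposition $H(X|Y)=H(X_i|Y)+H(X_{-i}|X_i,Y_{-i})$, only the first term depends on the $i$th channel. Hence
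$$
H(X|Y(t))-H(X|Y(s))=\sum_i\mathbb E\,\phi_I(p_i^I),\tag{2}
$$
where $p_i^I$ is the posterior of $X_i$ given $Y_{<i}(t)$ and $Y_{>i}(s)$.

## 3 Cross-Entropy of Incompatible Denoisers

### 3.1 The Conservation Law

One scalar function controls all the regularity that we need.

**Lemma 3.1 (Automatic regularity).** *Let the path be less noisy, with $U$ absolutely continuous. For almost every $t$ there is a continuous function $g_t$ such that $\phi_I/|I|\to g_t$ uniformly on $\mathcal P$ as intervals $I\ni t$ shrink to $t$.*

If $U$ is merely continuous, we can reparametrize the path so that $U(t)=t\log q$, and the lemma applies.

For such $t$, the vectors $j\,\ell_{[t-1/j,t]}(\cdot,r)$ stay bounded on the support of $r$ as $j\to\infty$, because $0\le r_a\ell_I(a,r)\le\phi_I(r)$. Let $\ell_t(\cdot,r)$ be their lexicographically largest limit point, with value $\infty$ off the support. This choice is measurable, and it equals $\partial_t\mathrm{CE}_t(\cdot,r)$ whenever that derivative exists. By (1),
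$$
d_t(p\|r):=\sum_a p_a\ell_t(a,r)-g_t(p)\ge0,\qquad d_t(p\|p)=0.\tag{3}
$$
Under the smoothness assumptions of [1], with channel score $S_t=\partial_t\log W_t$, we recover the integrand of their Theorem 3.1:
$$
\ell_t(a,r)=\mathbb E_{Y\sim W_t(\cdot|a)}\Big[-S_t(a,Y)\log r(a|Y)+\sum_b r(b|Y)S_t(b,Y)\Big].\tag{4}
$$

Define the *area* and the *regret* of a denoiser by
$$
A(x)=\sum_i\int_0^1\mathbb E[\ell_t(x_i,r_{i,t})\mid X=x]\,dt,\qquad
R(P,\mathbf r)=\sum_i\int_0^1\mathbb E_P\,d_t(p_{i,t}\|r_{i,t})\,dt.
$$
If $A\not\equiv\infty$, put $\kappa=-\log\sum_xe^{-A(x)}$ and $Q^*(x)=e^{\kappa-A(x)}$.

**Theorem 3.2 (Conservation law for arbitrary denoisers).**

*(a) Let the path be less noisy, with $U$ absolutely continuous. For every denoiser and every $P$,*
$$
\mathbb E_PA(X)=H(P)+R(P,\mathbf r).\tag{5}
$$
*If $A\not\equiv\infty$, then $Q^*$ is the unique minimizer of $R(\cdot,\mathbf r)$, and*
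$$
\mathbb E_PA(X)=\mathrm{CE}(P,Q^*)+\kappa,\qquad \kappa=\min_QR(Q,\mathbf r)\ge0.\tag{6}
$$

*(b) In the same setting, compatibility with $Q$ implies $Q^*=Q$ and $\kappa=0$. If, for almost every $t$, $d_t(p\|r)>0$ whenever $p\ne r$, then $\kappa=0$ implies compatibility with $Q^*$.*

*(c) Suppose that $\mathrm{CE}_t(a,r)$ is absolutely continuous in $t$ for all $a$ and all positive $r$, and define the area using $\ell_t=\partial_t\mathrm{CE}_t$. If the path is not less noisy, there is $c>0$ such that, for every $n$, some source and denoiser satisfy $\mathbb E_PA(X)=H(P)-cn$. In particular, $\kappa\le-cn$.*

The compatible case of (6) is the conservation law of [1]. For any other denoiser, the area measures the CE of the joint law nearest to it in regret, plus a constant that does not depend on the data. The proof applies unchanged if each coordinate follows its own path. Lemma 3.1 and Theorem 3.2 are proved in Appendices A.2 and A.3.

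### 3.2 Special Cases

**Standard channels.** Masked noise, uniform noise, and Gaussian noise with any injective embedding give degraded paths with continuous $U$. Masked, uniform and one-hot Gaussian paths are also symmetric.

**A path with no forward process.** For $y\in\mathcal X$, let
$$
W_t(y|a)=(1-t)\mathbf 1\{y=a\}+t(1-t)^2/q,
$$
and assign the remaining probability to a mask symbol. With $v=p-r$, Taylor's formula gives
$$
D(pW_t\|rW_t)=\int_0^1(1-\lambda)\sum_{y\in\mathcal X}\frac{v_y^2}{(r_y+\lambda v_y)/(1-t)+t/q}\,d\lambda .
$$
This is nonincreasing in $t$, so Theorem 3.2(a) applies. The largest likelihood ratio is $1+q/(t(1-t))$, which increases for $t>1/2$. Post-processing cannot increase this ratio, so no Markov noising process produces these channels.

## 4 Finite-Step Conservation

### 4.1 The Remainder

Let the path be degraded. A grid $G$ consists of points $0=t_0<\dots<t_m=1$, with steps $I_k=[t_{k-1},t_k]$. Couple the $Y(t_k)$ by coordinatewise degrading channels, and define
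$$
A_G(x)=\sum_{k,i}\mathbb E[\ell_{I_k}(x_i,r_{i,t_k})\mid X=x],\qquad
R_G(P,\mathbf r)=\sum_{k,i}\mathbb E_P\,D_{I_k}(p_{i,t_k}\|r_{i,t_k}).
$$
For $I=[s,t]$, let
$$
\gamma_I=\mathbb E\,D\Big(P_{Y(s)|Y(t)}\,\Big\|\,\prod_iP_{Y_i(s)|Y(t)}\Big)
$$
be the conditional total correlation, and put $\Gamma_G(P)=\sum_k\gamma_{I_k}$.

The ancestral sampler starts from $Y(1)$ and updates all coordinates independently. On the step $I_k$, it draws a letter $a$ from $r_{i,t_k}(\cdot|Y_i(t_k))$. It then draws $Y_i(t_{k-1})$ from its conditional law given $Y_i(t_k)$ and input $a$, called the *bridge*. Let $\widehat Q$ be the law of the sequence decoded from $Y(0)$.

The following is the usual variational decomposition (cf. [3–5]) in our notation.

**Proposition 4.1 (Finite-step identity).** *For every $P$ and every denoiser,*
$$
\mathrm{CE}(P,\widehat Q)\le\mathbb E_PA_G(X)=H(P)+R_G(P,\mathbf r)+\Gamma_G(P).
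$$
*Refining the grid never increases $\Gamma_G(P)$.*

Thus $\Gamma_G$ is the exact remainder in the finite-step version of (5). We bound it in terms of $C=\sum_iI(X_i;X_{-i})\le n\log q$.

**Theorem 4.2 (Universal remainder).** *Let the path be degraded, with $U$ continuous. For all $n,m\ge1$ there is an $m$-step grid such that, for every $P$,*
$$
\Gamma_G(P)\le\min\Big\{C,\ \frac{16q^2\log(1+4nq)}{m}\,(C+1)\Big\}.
$$
*If the path is symmetric, there is a grid for which the numerator can be replaced by $K\log^2q\,\log^2(nq)$, with $K$ an absolute constant.*

The first grid is explicit. It takes equal increments of
$$
\sum_{a\ne b}\mathbb E_{Y\sim W_t(\cdot|a)}\log\left(1+4nq\sqrt{\frac{W_t(Y|b)}{W_t(Y|a)}}\right).
$$

### 4.2 Optimality

**Theorem 4.3 (Matching lower bound).** *There is an absolute constant $c>0$ with the following property. For all $q\ge2$ and $n\ge q^4$, there are a degraded path with continuous $U$ and a source $P$ such that every $m$-step grid, for every $m$, satisfies*
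$$
\Gamma_G(P)\ge c\,(C+1)\min\{1,\ q^2\log n/m\}.
$$

For $n\ge q^4$, the worst-case value of $\Gamma_G/(C+1)$ on the best grid is therefore $\Theta(\min\{1,q^2\log n/m\})$, even if the grid may depend on $P$.

For the standard channels, constant error is achieved with a number of steps that is, up to logarithms, the dual total correlation $\mathrm{DTC}=H(X)-\sum_iH(X_i|X_{-i})\le C$ [4–6, 14]. This does not extend to all paths.

**Proposition 4.4 (Dual total correlation is insufficient).** *For infinitely many $n$, there are a degraded path with continuous $U$ and a source, with $q=O(\log n)$ and $\mathrm{DTC}=O(\log n)$, for which $\Gamma_G(P)<1/4$ requires $\Omega(\sqrt{n/\log n})$ steps.*

The results of this section are proved in Appendices A.4–A.7.

## 5 Implementation

The networks in [1] receive $Y_i$ when predicting $X_i$. Inserting such a posterior into (4) need not give a code length. On the uniform channel, $S_t(a,a)<0$. If the posterior gives the observed letter mass $\epsilon$ and spreads the rest evenly, then (4) tends to $-\infty$ as $\epsilon\to0$. An importance weight restores the guarantee without extra network evaluations.

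**Proposition 5.1 (Unrestricted networks).** *In the setting of Theorem 3.2(a), suppose that for $0<t<1$ the channel has positive, jointly measurable densities $W_t(y|a)$ with respect to a probability measure $\nu_t$. Let $r_{i,t}$ depend on all of $Y(t)$. Define $\widetilde A$ like $A$, but with integrand $\ell_t(x_i,r_{i,t})/W_t(Y_i|x_i)$. Then $\sum_xe^{-\widetilde A(x)}\le1$, and $\widetilde A=A$ if each $r_{i,t}$ ignores $Y_i$.*

The proof is in Appendix A.8.

## 6 Limitations

We assume finite input alphabets and memoryless noise. On paths that are not degraded, Theorem 3.2 identifies $Q^*$ but gives no efficient sampler for it. Our lower bounds concern the remainder $\Gamma_G$ and do not constrain arbitrary sampling algorithms. On the standard channels, the specialized bounds of [4–6, 14, 15] can be smaller than Theorem 4.2. We do not bound the variance of the weights in Proposition 5.1, and we report no experiments.

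## 7 Related Work

The matched area theorem is due to Méasson et al. [2], and its mismatched form to Aharoni and Pfister [1]. Earlier mismatched identities cover Gaussian [9] and Lévy [10] channels. The closest result to (5) is the Oracle Distance identity of Casado Noguerales et al. [3]. It writes the negative variational bound of a regular finite-state Markov process as entropy plus a path divergence. Benton et al. [11] give variational bounds for general Markov processes. Theorem 3.2 needs no such process and determines exactly which paths give valid bounds. Its proof uses the concavity characterization of the less-noisy order [8]. Extrinsic, or leave-one-out, denoisers are studied in [1, 3, 12].

Li and Cai [13] proved a $C/m$ bound for masking, which was refined in [14, 15]. Dmitriev, Huang and Wei [4] and Wainwright [5] represent the discretization error through mutual informations between coordinates. They obtain rates for uniform, remasking and product-reference noise. Chen and Wang [6] treat uniform and Gaussian noise. We borrow the telescoping strategy of these works and supply a curvature estimate valid for every degraded path. Its first step is a variant of known Hellinger bounds on contraction coefficients [16].

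## 8 Conclusion

The GEXIT area is a code length for every denoiser exactly on less-noisy paths, and its normalization measures the denoiser's incompatibility. On continuous degraded paths, a finite-step version holds with a remainder of optimal worst-case order. It remains open whether an efficient sampler attains the area bound on paths that are less noisy but not degraded.

## Appendix A. Deferred Proofs

### A.1 Concavity and Continuity

Extend $H_t$ and $\phi_I$ to $\mathbb R_{\ge0}^q$ by homogeneity of degree one. Let $w(y)\in\mathcal P$ be the vector of densities of the $W_t(\cdot|a)$ with respect to $\sum_aW_t(\cdot|a)$. Let $\beta_t$ be the image of this sum under $w$. It has mass $q$, and
$$
H_t(p)=\int\Big[(p\cdot w)\log(p\cdot w)-\sum_ap_aw_a\log w_a\Big]d\beta_t-\sum_ap_a\log p_a.\tag{7}
$$

**Lemma A.1.** *On a less-noisy path, $\phi_I$ is concave and nondecreasing in each coordinate, and*
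$$
0\le\phi_{[s,t]}(p)\le q\|p\|_\infty\,(U(t)-U(s)).\tag{8}
$$
*If $U$ is continuous, then $t\mapsto\beta_t$ is weakly continuous.*

*Proof.* For positive $r\in\mathcal P$, (1) gives $\phi_I(p)\le\sum_ap_a\ell_I(a,r)$, with equality at $p=r$. Hence $\phi_I$ is concave in the interior, and by continuity everywhere. It is nonnegative because $\ell_I(a,r)=D_I(\delta_a\|r)\ge0$. A concave homogeneous function is superadditive, so $\phi_I$ is nondecreasing. Comparing $p$ with $\|p\|_\infty\mathbf 1$ gives (8).

Let $t_j\to t$, and let $\beta$ be a weak limit point of $\beta_{t_j}$. By (8), $\beta$ and $\beta_t$ give the same function in (7). Differentiating that function $k\ge2$ times at $p=\mathbf 1$ shows that they have the same moments of degree $k$. Since $\sum_aw_a=1$, the lower moments also agree. As $\mathcal P$ is compact, $\beta=\beta_t$. ∎

### A.2 Proof of Lemma 3.1

For rational $p\in\mathbb R^q_{\ge0}$, (8) shows that $H_t(p)$ is absolutely continuous in $t$. Call its derivative $g_t(p)$. The difference $g_t(p+\mathbf 1/j)-g_t(p)$ is nonnegative and nonincreasing in $j$. Its integral over $t$ is $H_1(p+\mathbf 1/j)-H_1(p)$, which tends to zero. So for almost every $t$, all these derivatives exist and $g_t(p+\mathbf 1/j)\to g_t(p)$ for every rational $p$. Fix such a $t$.

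Let $I_k\ni t$ shrink to $t$, and let $p^{(k)}\to p$ in $\mathcal P$. For rational $\epsilon>0$, choose a rational vector $p^-$ with the same support as $p$, such that $p_a^-<p_a<(1+\epsilon)p_a^-$ on that support. For each $j$ and all large $k$,
$$
p^-\le p^{(k)}\le(1+\epsilon)p^-+\mathbf 1/j.
$$
By monotonicity, and letting $j\to\infty$, every limit point of $\phi_{I_k}(p^{(k)})/|I_k|$ lies in $[g_t(p^-),(1+\epsilon)g_t(p^-)]$. This interval has length at most $\epsilon g_t(\mathbf 1)$ and does not depend on the two sequences. Hence the limit exists and depends only on $(t,p)$. Call it $g_t(p)$. On a compact set, such convergence along all sequences implies that the limit is continuous and the convergence is uniform. ∎

### A.3 Proof of Theorem 3.2

**The matched identity.** Let $g$ be continuous on $\mathcal P$ and extended homogeneously. If coordinate $j$ is observed at level $s_j$, then
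$$
\mathbb E\,g(P_{X_i|Y_{-i}})=\int g\bigg(\Big(\sum_{x:x_i=a}P(x)\prod_{j\ne i}w^{(j)}_{x_j}\Big)_{a\in\mathcal X}\bigg)\prod_{j\ne i}d\beta_{s_j}(w^{(j)}).
$$
By Lemma A.1, this is continuous in the levels $s_j$.

Sum (2) over a dyadic grid, writing $I(t)$ for the step containing $t$:
$$
H(P)=\int_0^1\sum_i\frac{\mathbb E\,\phi_{I(t)}(p_i^{I(t)})}{|I(t)|}\,dt.
$$
As the grid is refined, Lemma 3.1 and the continuity just proved show that the integrand tends to $\sum_i\mathbb E\,g_t(p_{i,t})$ almost everywhere. By (8), it is dominated by the dyadic averages of $nqU'$, which converge in $L^1$. The integrands are therefore uniformly integrable, and
$$
H(P)=\sum_i\int_0^1\mathbb E\,g_t(p_{i,t})\,dt.\tag{9}
$$

**Parts (a) and (b).** Conditioning on $Y_{-i}(t)$ and using (3) gives
$$
\mathbb E\,\ell_t(X_i,r_{i,t})=\mathbb E\,g_t(p_{i,t})+\mathbb E\,d_t(p_{i,t}\|r_{i,t}).
$$
All terms are nonnegative, so Tonelli's theorem and (9) give (5). Substituting $A=\kappa-\log Q^*$ yields
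$$
R(P,\mathbf r)=D(P\|Q^*)+\kappa\quad\text{for every }P.
$$
Thus $Q^*$ is the unique minimizer, and $\kappa=R(Q^*,\mathbf r)\ge0$.

If $\mathbf r$ is compatible with $Q$, then $R(Q,\mathbf r)=0$. So $A\not\equiv\infty$ by (5), and the last display forces $Q=Q^*$ and $\kappa=0$. Conversely, $\kappa=0$ gives $R(Q^*,\mathbf r)=0$, which implies compatibility under the stated positivity condition.

**Part (c).** There are $s<t$ and $p,r$ with $D(pW_s\|rW_s)<D(pW_t\|rW_t)$. Mix both $p$ and $r$ with a small multiple of the uniform law. By joint convexity and lower semicontinuity, both divergences converge to their original values as the multiple vanishes. So we may take $p$ and $r$ positive.

Put $I=[s,t]$ and $c=-D_I(p\|r)>0$. Let $P=p^{\otimes n}$, and let the denoiser output $r$ at levels in $I$ and $p$ at all other levels. By (1),
$$
\mathbb E_PA(X)=n\big[H_s(p)+\phi_I(p)-c+H_1(p)-H_t(p)\big]=H(P)-cn.
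$$
Since $\mathbb E_PA(X)=\mathrm{CE}(P,Q^*)+\kappa\ge H(P)+\kappa$, we get $\kappa\le-cn$. ∎

### A.4 Proof of Proposition 4.1

Let $I=[s,t]$. Given $X$ and $Y(t)$, the coordinates of $Y(s)$ are independent and follow their bridges. Therefore
$$
\sum_i\mathbb E\,\phi_I(p_{i,t})=\sum_iI(X_i;Y_i(s)\mid Y(t))=I(X;Y(s)\mid Y(t))+\gamma_I.\tag{10}
$$
The terms $I(X;Y(s)|Y(t))=H(X|Y(t))-H(X|Y(s))$ sum to $H(P)$ over the grid. Together with (1), this proves the identity.

If $s<u<t$, then $p_{i,t}=\mathbb E[p_{i,u}|Y_{-i}(t)]$. Jensen's inequality gives $\mathbb E\phi_{[s,u]}(p_{i,u})\le\mathbb E\phi_{[s,u]}(p_{i,t})$. By (10), $\gamma_{[s,u]}+\gamma_{[u,t]}\le\gamma_{[s,t]}$, which proves the refinement claim.

By the chain rule, $\ell_I(a,r)$ is the divergence from the bridge of $a$ to the sampler's one-coordinate kernel, averaged over $W_t(\cdot|a)$. Given $X=x$, the prediction $r_{i,t}$ is independent of $Y_i(t)$. So $A_G(x)$, when finite, is the divergence from the law of $(Y(t_k))_k$ given $X=x$ to the law of the sampler's trajectory. Data processing gives $-\log\widehat Q(x)\le A_G(x)$. ∎

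### A.5 Proof of Theorem 4.2

**Reduction to curvature.** Let $I=[s,t]$, and suppose that $\eta\psi-\phi_I$ is concave on $\mathcal P$. By (2), (10) and two applications of Jensen's inequality,
$$
\gamma_I\le\sum_i\mathbb E[\phi_I(p_{i,t})-\phi_I(p_{i,s})]\le\eta\sum_i\mathbb E[\psi(p_{i,t})-\psi(p_{i,s})].\tag{11}
$$
The right side telescopes over the grid. Since $H-\phi_I=\phi_{[0,s]}+\phi_{[t,1]}$ is concave, taking $\psi=H$ and $\eta=1$ gives $\Gamma_G\le C$ on every grid.

Now fix $\theta\in(0,1/2]$, and set
$$
\alpha=1-\theta,\qquad M=\frac{2nq}{\theta},\qquad \psi(p)=H(p)+\frac1{M\theta\alpha}\sum_ap_a^\theta .
$$
The added term lies in $[0,1/n]$. If one $\eta$ works for every step, then (11) gives $\Gamma_G\le\eta(C+1)$.

Take a positive $p\in\mathcal P$ and a tangent vector $v$ with $v_a=p_af_a$. Put $\lambda_a=1+p_a^{-\alpha}/M$. Then
$$
-\partial_v^2\psi(p)=\sum_ap_af_a^2\lambda_a.\tag{12}
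$$
For the rest of this proof, $X\sim p$ is a single letter. By (7), $-\partial_v^2H_t(p)=\mathbb Ef_X^2-\mathbb E(\mathbb E[f_X|Y(t)])^2$. Hence
$$
-\partial_v^2\phi_I(p)=\mathbb E\operatorname{Var}\big(\mathbb E[f_X|Y(s)]\,\big|\,Y(t)\big).
$$

**A pairwise bound.** Condition on $Y(t)$. Let $\pi$ be the posterior, let $B_a$ be the density of the bridge of $a$, and put
$$
\bar B=\sum_a\pi_aB_a,\qquad h_{ab}=\int\big(\sqrt{B_a}-\sqrt{B_b}\big)^2.
$$
Bridges of letters with $\pi_a=0$ are chosen arbitrarily. Ordering the alphabet in any way, the conditional variance equals
$$
\int\frac1{\bar B}\Big(\sum_{a<b}\pi_a\pi_b(f_a-f_b)(B_a-B_b)\Big)^2\le\sum_{a<b}\pi_a\pi_b(f_a-f_b)^2\int\frac{(B_a-B_b)^2}{B_a+B_b}.
$$
This is Cauchy–Schwarz, with $\sum_{a<b}\pi_a\pi_b(B_a+B_b)\le\bar B$. The last integral is at most $2h_{ab}$, and $(f_a-f_b)^2\le2f_a^2+2f_b^2$. Writing $\mathbb E_a$ for expectation given $X=a$, we obtain
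$$
-\partial_v^2\phi_I(p)\le4\sum_ap_af_a^2\;\mathbb E_a\sum_{b\ne a}\pi_bh_{ab}.\tag{13}
$$

It now suffices to find a continuous nondecreasing function $T$, independent of $p$, with $T(0)=0<T(1)$ and
$$
\mathbb E_a\sum_{b\ne a}\pi_bh_{ab}\le\lambda_a\,(T(t)-T(s))\quad\text{for all }a.\tag{14}
$$
Indeed, take a grid with equal increments of $T$. By (12)–(14), $\eta=4T(1)/m$ works on every step, and concavity extends to the boundary by continuity. Then
$$
\Gamma_G\le4T(1)(C+1)/m.\tag{15}
$$

**Monotone functionals.** Fix $a$. Let $L_b$ and $L_b'$ be the likelihood ratios of input $b$ to input $a$ at $Y(t)$ and $Y(s)$, respectively. By degradation, $L_b'=L_bB_b/B_a$ almost surely given $X=a$.

The weighted arithmetic–geometric mean inequality gives
$$
x^\theta y^\alpha\le2\theta\sqrt{xy}+(1-2\theta)y=\theta x+\alpha y-\theta(\sqrt x-\sqrt y)^2 .
$$
Integrating with $x=B_a$ and $y=B_b$ yields
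$$
\mathbb E_a[(L_b')^\alpha\mid Y(t)]\le L_b^\alpha(1-\theta h_{ab}).
$$
For $F\subseteq\mathcal X\setminus\{a\}$, define
$$
\Xi_{ab}(t)=\mathbb E_aL_b^\alpha,\qquad \Lambda_{a,F}(t)=\mathbb E_a\log\Big(1+M\sum_{b\in F}L_b^\alpha\Big).
$$
The preceding inequality and the tangent bound for the logarithm give
$$
\Xi_{ab}(t)-\Xi_{ab}(s)\ge\theta\,\mathbb E_a[L_b^\alpha h_{ab}],\qquad
\Lambda_{a,F}(t)-\Lambda_{a,F}(s)\ge\theta\,\mathbb E_a\frac{M\sum_{b\in F}L_b^\alpha h_{ab}}{1+M\sum_{b\in F}L_b^\alpha}.\tag{16}
$$
These functionals are the $\beta_t$-integrals of $w_a^\theta w_b^\alpha$ and of $w_a\log(1+M\sum_{b\in F}(w_b/w_a)^\alpha)$. Both integrands extend continuously by zero to $w_a=0$, so the functionals are continuous by Lemma A.1. They vanish at $t=0$, and at $t=1$ they equal $1$ and $\log(1+M|F|)$.

**General paths.** Take $\theta=1/2$, so that $M=4nq$. Since $\pi_b\le\min\{1,L_b/p_a\}$,
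$$
\pi_b\le\min\{1,\sqrt{L_b/p_a}\}\le\lambda_a\min\{1,M\sqrt{L_b}\}\le\frac{2\lambda_aM\sqrt{L_b}}{1+M\sqrt{L_b}}.
$$
By (16), $T=4\sum_{a\ne b}\Lambda_{a,\{b\}}$ satisfies (14). Since $T(1)\le4q^2\log(1+4nq)$, (15) gives the first claim.

**Symmetric paths.** Take $\theta=1/(2\log_2q)$, so that $q^\theta=\sqrt2$. By symmetry, $\Xi_{ab}=\Xi$ is the same for all pairs, and $\Lambda_{a,F}=\Lambda_{|F|}$ depends only on the size of $F$.

Put $\mu_b=(p_b/p_a)^\alpha/\lambda_a\le M$. Using $\pi_b\le\pi_b^\alpha$, $\sum_{b'}\pi_{b'}^\alpha\le q^\theta$ and $\lambda_a\ge1$, we get
$$
\pi_b\le\frac{\sqrt2\,\pi_b^\alpha}{\sum_{b'}\pi_{b'}^\alpha}\le\frac{\sqrt2\,\lambda_a\,\mu_bL_b^\alpha}{1+\sum_{b'\ne a}\mu_{b'}L_{b'}^\alpha}.
$$
By (16), the letters with $\mu_b\le1/q$ contribute at most $\sqrt2\lambda_a(\Xi(t)-\Xi(s))/\theta$ to the left side of (14).

The remaining letters fall into at most $J=\lceil\log_2(qM)\rceil$ classes, on each of which $\mu/2<\mu_b\le\mu$ for some $\mu\le M$. Each nonempty class is a union of two possibly overlapping sets whose size is a power of two. For each such set $F$,
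$$
\frac{\sum_{b\in F}\mu_bL_b^\alpha h_{ab}}{1+\sum_{b\ne a}\mu_bL_b^\alpha}
\le\frac{\mu\sum_{b\in F}L_b^\alpha h_{ab}}{1+\frac\mu2\sum_{b\in F}L_b^\alpha}
\le\frac{2M\sum_{b\in F}L_b^\alpha h_{ab}}{1+M\sum_{b\in F}L_b^\alpha}.
$$
Therefore (14) holds with
$$
T=\frac{\sqrt2}{\theta}\Big(\Xi+4J\sum_{j\ge0:\,2^j<q}\Lambda_{2^j}\Big).
$$
Here $1/\theta$ and the number of summands are $O(\log q)$, while $J$ and each $\Lambda_{2^j}(1)$ are $O(\log(nq))$. So (15) gives the second claim. ∎

### A.6 Proof of Theorem 4.3

**The path.** Split $\mathcal X$ into sets $\mathcal X_1$ and $\mathcal X_2$ of sizes $\lfloor q/2\rfloor$ and $\lceil q/2\rceil$. Letters of $\mathcal X_1$ pass unchanged. A letter $b\in\mathcal X_2$ becomes $a\in\mathcal X_1$ with probability $\lambda_{ab}$, and otherwise passes unchanged.

Raise the $\lambda_{ab}$ linearly from $0$ to $1/q$, one pair at a time. Afterwards, erase the output with a probability that rises linearly to one. The path is continuous. It is degraded, because raising $\lambda_{ab}$ amounts to changing some outputs $b$ into $a$.

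Let $J=1+\lfloor\log_2(n/q^3)\rfloor\ge\frac14\log_2n$ and $\epsilon_j=2^{-j}/q$. For $1\le j\le J$, the *window* $(a,b,j)$ is the interval on which $\lambda_{ab}$ rises from $\epsilon_j$ to $2\epsilon_j$. There are $N=|\mathcal X_1||\mathcal X_2|J=\Omega(q^2\log n)$ windows, with disjoint interiors.

**The source.** Give each window an independent block of $L=1/\epsilon$ coordinates, where $\epsilon=\epsilon_j$, and a hidden fair bit $Z$. Given $Z$, the coordinates of the block independently equal $a$ with probability $Z\epsilon$, and equal $b$ otherwise. The blocks use at most $2^{J-1}q^3\le n$ coordinates, and the rest are constant.

Within a block, $X_i$ is a function of an erasure observation that reveals $Z$ with probability $\epsilon$. So $I(X_i;X_{-i})\le I(X_i;Z)\le\epsilon\log2$, and $C+1\le2N$.

**One step inside a window.** Suppose $\lambda_{ab}$ rises from $(\tau-\delta)\epsilon$ to $\tau\epsilon$ on $I=[s,t]$, where $1\le\tau-\delta<\tau\le2$. Given $Z=z$, a coordinate of the block shows $a$ at time $t$ with probability
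$$
\rho_z=z\epsilon+(1-z\epsilon)\tau\epsilon\in[\epsilon,3\epsilon].
$$
Let $E$ be the event that exactly two coordinates of the block show $a$. Since $L\ge4$,
$$
\Pr(E\mid Z=z)\ge\binom L2\epsilon^2(1-3/L)^L\ge\tfrac38\,4^{-4}=:c_0 .
$$
Given that an output is not $a$, its law does not depend on $Z$. So on $E$, the posterior $\pi=\Pr(Z=1\mid Y(t))$ equals $\Pr(Z=1\mid E)$ and lies in $[c_0/2,1-c_0/2]$.

Condition on such a $Y(t)$. Given $Z=z$, the two coordinates independently showed $b$ at time $s$, each with probability $e_z=(1-z\epsilon)\delta\epsilon/\rho_z$. We have $e_0=\delta/\tau$ and $e_1\le\delta/(1+\tau)$. Hence $e_0-e_1\ge\delta/6$ and $e_0,e_1\le\delta$.

Both coordinates showed $b$ with probability $u=\mathbb E_\pi e_Z^2$, whereas the product of their marginals gives $u'=(\mathbb E_\pi e_Z)^2$. Relative entropy dominates squared Hellinger distance, so the total correlation given this $Y(t)$ is at least
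$$
(\sqrt u-\sqrt{u'})^2\ge\frac{(u-u')^2}{4\delta^2}=\frac{\pi^2(1-\pi)^2(e_0-e_1)^4}{4\delta^2}.
$$
Since $\Pr(E)\ge c_0$, we get $\gamma_I\ge c_1\delta^2$ for an absolute constant $c_1>0$.

**Summation.** Add all window endpoints to the grid. This does not increase $\Gamma_G$, and it leaves at most $m+2N$ steps. The values of $\delta$ over the steps inside windows sum to $N$. By Cauchy–Schwarz,
$$
\Gamma_G\ge\frac{c_1N^2}{m+2N}\ge\frac{c_1}{6}(C+1)\min\{1,N/m\}.\qquad∎
$$

### A.7 Proof of Proposition 4.4

**The source.** For $d\ge1$, put $N=2^d$, $\epsilon=1/(60Nd)$, $L=3N/\epsilon$ and $n=d+2L$. The alphabet consists of two header letters, two bits, and $2d$ tags $(j,b)$ with $1\le j\le d$ and $b\in\{0,1\}$.

Draw $\Sigma\in\{0,1\}^d$ and $Z\in\{0,1\}$ uniformly and independently. The first $d$ coordinates spell $\Sigma$ in header letters. Given $(\Sigma,Z)$, each of the other $2L$ coordinates independently equals $Z$ with probability $\epsilon$, and otherwise equals $(j,\Sigma_j)$ for a uniform $j$. By conditional independence,
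$$
\mathrm{DTC}\le H(X)-\sum_iH(X_i|\Sigma,Z)=I(X;\Sigma,Z)\le(d+1)\log2 .
$$

**The path.** Define a channel $V$ that leaves header letters unchanged. On any other input, it draws a uniform label $\sigma\in\{0,1\}^d$. A bit $z$ produces $(\sigma,z)$. A tag $(j,b)$ produces $(\sigma,z')$ with a fresh fair bit $z'$ if $b\ne\sigma_j$, and produces an erasure otherwise. These outputs are distinct from the input letters.

The path has three piecewise linear phases:

1. Apply $V$ with a probability rising from zero to one.
2. For each $\sigma$ in turn, during its own window, erase outputs labeled $\sigma$ with a probability rising from zero to one.
3. Erase the header letters in the same way.

This path is continuous and degraded.

**One window.** Let $[s,t]$ be the window of $\sigma$. The header of $Y(t)$ reveals $\Sigma$, and we condition on $\Sigma=\sigma$.

At time $s$, any output labeled $\sigma$ reveals $Z$. Split the $2L$ non-header outputs at time $s$ into halves $V_1$ and $V_2$. Each half contains such an output with probability $1-(1-\epsilon/N)^L\ge1-e^{-3}$.

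At time $t$, every surviving label $\sigma'$ differs from $\sigma$. Each output $(\sigma',z')$ therefore has probability at least $1/(2dN)$, and conditioning on $Z$ changes this probability by $\epsilon/(2N)$. The erasure probability does not depend on $Z$. Bounding relative entropy by $\chi^2$ and using conditional independence,
$$
I(Z;Y(t))\le2L\cdot2N\cdot\frac{\epsilon^2}{4N^2}\cdot2dN=0.1 .
$$
The conditional total correlation is thus at least
$$
\begin{aligned}
I(V_1;V_2\mid Y(t))&\ge H(Z|Y(t))-H(Z|V_1,Y(t))-H(Z|V_2,Y(t))\\
&\ge(1-2e^{-3})\log2-0.1>\tfrac12 .
\end{aligned}
$$
Removing the conditioning on $\Sigma$ gives $\gamma_{[s,t]}\ge1/(2N)$.

If $m\le N/2$, at least $N/2$ windows have no grid point in their interior. Adding the window endpoints to the grid then shows that $\Gamma_G\ge1/4$. Finally, $n=d+360dN^2$, so $d=O(\log n)$ and $N=\Omega(\sqrt{n/\log n})$. ∎

### A.8 Proof of Proposition 5.1

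The weight replaces the law of $Y_i$ given $X$ by $\nu_t$. By (3), for every $P$,
$$
\mathbb E\,\frac{\ell_t(X_i,r_{i,t}(Y))}{W_t(Y_i|X_i)}=\int\mathbb E\,\ell_t\big(X_i,r_{i,t}(y_i,Y_{-i})\big)\,\nu_t(dy_i)\ge\mathbb E\,g_t(p_{i,t}).
$$
Then (9) gives $\mathbb E_P\widetilde A(X)\ge H(P)$ for every $P$, and the Gibbs variational principle gives $\sum_xe^{-\widetilde A(x)}\le1$. If each $r_{i,t}$ ignores $y_i$, the equality above with $P=\delta_x$ gives $\widetilde A(x)=A(x)$. ∎
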